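# Existence and nonexistence of exact approximation hierarchies for the copositive cone over a symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner-approximation hierarchy for the copositive (COP) cone is exact if every copositive form, including those on the boundary, belongs to one of its levels. We ask which symmetric cones admit an exact hierarchy described by semidefinite constraints. We first construct one for the direct product of a nonnegative orthant and one second-order cone, in all dimensions. Second, we give a criterion that excludes every exact hierarchy, however it is designed, by showing that the COP cone is not a countable union of spectrahedral shadows. Together, the two results settle the question for all symmetric cones $\mathbb R_+^{n_1}\times\mathbb K'$ with $n_1\ge1$ or with rank at least seven, except when the non-polyhedral part $\mathbb K'$ is $\mathbb L^3\times\mathbb L^3$ or $\mathbb S^3_+$. Apart from these two cases, an exact hierarchy exists if and only if $\mathbb K'$ is trivial or a single second-order cone.

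## 1 Introduction

This study concerns the cone $\mathcal{COP}(\mathbb K)$ of quadratic forms that are nonnegative on a symmetric cone $\mathbb K$. Many nonconvex problems are linear programs over this cone or its dual [2, 7]. If $\mathbb K$ has rank at least five, no single semidefinite program describes $\mathcal{COP}(\mathbb K)$. Bodirsky et al. [5] proved this for nonnegative orthants, and Nishijima [14] extended it to symmetric cones.

One therefore works with increasing sequences of semidefinite inner approximations. The usual convergence theorems say that such a sequence covers the interior of the COP cone. However, optimal solutions lie on the boundary. To solve every problem at a finite level, the sequence must cover the whole cone, in which case it is called *exact*.

Exactness has been studied mainly for particular hierarchies. The sum-of-squares (SOS) hierarchy of Parrilo [16] for $\mathbb R^n_+$ is exact for $n\le5$ by Schweighofer and Vargas [19], and is not exact for $n\ge6$ by Laurent and Vargas [13]. Vargas et al. [21] enlarged a related hierarchy by allowing a variable multiplier, at the cost of convexity. For symmetric cones, Nishijima and Nakata [15] introduced the NN-type hierarchy. They also obtained further hierarchies for the product $\mathbb R_+^{n_1}\times\mathbb L^{n_2}$ of an orthant and one second-order cone. Nishijima [14, Theorem 5.4] showed that the NN-type hierarchy is not exact over semidefinite cones of order at least five. These results leave open whether a better hierarchy could be exact.

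Our aim is to answer that question for all hierarchies at once. First, we construct an exact hierarchy for $\mathbb R_+^{n_1}\times\mathbb L^{n_2}$, which we call the sector-type hierarchy (Theorem 3.5). No assumption is made on the zeros of the form.

Second, we show that $\mathbb R_+\times\mathbb K'$ admits no exact hierarchy for five small cones $\mathbb K'$, one of which is $\mathbb L^3\times\mathbb L^4$. This leads to our main result, Theorem 4.3:

> Among symmetric cones that have a half-line factor or have rank at least seven, exact hierarchies exist precisely for orthants and for the cones $\mathbb R_+^{n_1}\times\mathbb L^{n_2}$, with the possible addition of $\mathbb R_+^{n_1}\times\mathbb L^3\times\mathbb L^3$ and $\mathbb R_+^{n_1}\times\mathbb S^3_+$.

We could not decide these last two families.

Several ingredients come from earlier work. Certificates on the cells of a partition were used in [1, 6, 20], and our coordinates are the sector coordinates of Hepp [12]. The passage from a semidefinite description to SOS representations from a fixed function space, examined at a generic point, follows Scheiderer [17] and Fawzi [9]. Their obstructions are local at a point of the set. Ours is a pole at a point outside the cone, which may be non-real. Benoist [3] observed that non-real points can obstruct polynomial SOS representations.

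Sect. 2 collects the background. Sect. 3 constructs the exact hierarchy, and Sect. 4 proves the nonexistence results. Sect. 5 draws consequences for existing hierarchies and for optimization. Sect. 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and symmetric cones

We write $\mathbb L^n=\{\boldsymbol x\in\mathbb R^n\mid x_1\ge\|\boldsymbol x_{2:n}\|\}$. The cones of real symmetric and complex Hermitian positive semidefinite matrices of order $l$ are $\mathbb S^l_+$ and $\mathbb H^l_+$. We have $\mathbb L^2\cong\mathbb R^2_+$, $\mathbb L^3\cong\mathbb S^2_+$, and $\mathbb L^4\cong\mathbb H^2_+$.

A symmetric cone is the cone of squares $\mathbb E_+$ of a Euclidean Jordan algebra $(\mathbb E,\circ,\bullet)$ with identity $e$, and it is self-dual. It is a product of simple factors. Each factor is a half-line, a cone $\mathbb L^n$ with $n\ge3$, or a cone of positive semidefinite Hermitian matrices of order $l\ge3$ over the reals, complex numbers, quaternions, or, for $l=3$, octonions [8, Chap. V].

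### 2.2 Copositive cones and exact hierarchies

A *spectrahedral shadow* is an affine image of the intersection of some $\mathbb S^d_+$ with an affine subspace.

**Definition 2.1.** An *exact hierarchy* for $\mathcal{COP}(\mathbb K)$ is a non-decreasing sequence of spectrahedral shadows whose union is $\mathcal{COP}(\mathbb K)$.

**Lemma 2.2.** *Let $\mathbb F$ be a subalgebra of $\mathbb E$. If $\mathcal{COP}(\mathbb E_+)$ is a countable union of spectrahedral shadows, then so is $\mathcal{COP}(\mathbb F_+)$.*

*Proof.* By self-duality, the orthogonal projection $P$ onto $\mathbb F$ maps $\mathbb E_+$ into $\mathbb F_+$. Each $f\in\mathcal{COP}(\mathbb F_+)$ is therefore the restriction of the copositive form $f(P\,\cdot)$. Thus $\mathcal{COP}(\mathbb F_+)$ is a linear image of $\mathcal{COP}(\mathbb E_+)$. ∎

**Lemma 2.3.** *Let $\Gamma$ be a nonempty set spanning $\mathbb R^l$, and let $F(\boldsymbol w,\boldsymbol x)$ be a quadratic form nonnegative on $\mathbb R^a\times\Gamma$. After an invertible linear change of variables $(\boldsymbol w,\boldsymbol x)\mapsto(\boldsymbol z,\boldsymbol y,\boldsymbol x)$, we have $F=\|\boldsymbol z\|^2+C(\boldsymbol x)$ with $C\ge0$ on $\Gamma$.*

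*Proof.* The form $F(\cdot,\boldsymbol 0)$ is positive semidefinite. Completing squares gives $F=\|\boldsymbol z\|^2+\boldsymbol y^\top\boldsymbol B\boldsymbol x+C(\boldsymbol x)$. As $\boldsymbol y$ is unrestricted, $\boldsymbol B$ vanishes on $\Gamma$ and hence is zero. Setting $\boldsymbol z=\boldsymbol0$ gives $C\ge0$ on $\Gamma$. ∎

### 2.3 Semialgebraic functions and sums of squares

A *preordering* of a ring is a subset that contains all squares and is closed under addition and multiplication.

**Theorem 2.4** (Schmüdgen [18]). *Let $g_1,\dots,g_l$ be real polynomials such that $\{g_1\ge0,\dots,g_l\ge0\}$ is compact, possibly empty. Every polynomial positive on this set belongs to the preordering generated by $g_1,\dots,g_l$.*

We also use the following standard facts [4].

- First-order constructions preserve semialgebraicity, and choices can be made semialgebraically.
- A bounded semialgebraic function of one variable has one-sided limits.
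- A semialgebraic function on a smooth semialgebraic manifold is $C^1$ outside a closed semialgebraic subset of smaller dimension.
- A semialgebraic set and its Zariski closure have the same dimension.

The next lemma is known [9, 11, 17]. We include its short proof.

**Lemma 2.5.** *Let $\mathcal C\subseteq\mathcal{COP}(\mathbb K)$ be a nonempty spectrahedral shadow. There is a finite-dimensional space $\mathcal V$ of semialgebraic functions on $\mathbb K$ such that each $f\in\mathcal C$ is, on $\mathbb K$, a sum of squares of elements of $\mathcal V$.*

*Proof.* Write $\mathcal C=\pi(\mathbb S^d_+\cap\mathcal L)$. After passing to a face of $\mathbb S^d_+$, we may assume that $\mathcal L$ contains a positive definite matrix. For $\xi\in\mathbb K$, the affine function $Y\mapsto\pi(Y)(\xi)$ is nonnegative on $\mathbb S^d_+\cap\mathcal L$. By strong duality, it agrees on $\mathcal L$ with $\langle R(\xi)R(\xi)^\top,Y\rangle+\beta(\xi)^2$ for some matrix $R(\xi)$ and scalar $\beta(\xi)$. Choose these semialgebraically. Then
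$$\pi(Y)(\xi)=\|Y^{1/2}R(\xi)\|_{\rm F}^2+\beta(\xi)^2\qquad(Y\in\mathbb S^d_+\cap\mathcal L),$$
so we can let $\mathcal V$ be spanned by $\beta$ and the entries of $R$. ∎

**Lemma 2.6.** *Let $\mathcal M\subseteq\mathbb R^n$ be a smooth semialgebraic manifold that is a polynomial image of an open subset of a Euclidean space. Let $\mathcal W$ be a finite-dimensional space of semialgebraic functions on $\mathcal M$. There is a polynomial $\Delta$, not identically zero on $\mathcal M$, with the following property. On $\mathcal M\cap\{\Delta\ne0\}$, each $h\in\mathcal W$ is $C^1$, and the entries of its gradient along $\mathcal M$ are integral over $\mathbb R[\xi][1/\Delta]$.*

*Proof.* Call a polynomial nontrivial if it does not vanish identically on $\mathcal M$. By the assumption on $\mathcal M$, products of nontrivial polynomials are nontrivial. Since integral elements form a ring, it suffices to treat one function $h$.

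This function is $C^1$ on a dense open subset of $\mathcal M$ whose complement lies in the zero set of a nontrivial polynomial $\Delta_0$. The graph of an entry of its gradient has dimension $\dim\mathcal M$. Hence some polynomial $\sum_ia_i(\xi)t^i$ vanishes on the graph but not on $\mathcal M\times\mathbb R$. Discard the trivial coefficients. By density, the remaining polynomial has positive degree in $t$. Let $\Delta$ be the product of $\Delta_0$ and the leading coefficients obtained from all the entries. ∎

## 3 Exact hierarchy for a nonnegative orthant and one second-order cone

In this section, $\mathbb K=\mathbb R_+^{n_1}\times\mathbb L^{n_2}$ with $n_1\ge0$, $n_2\ge2$, and $n=n_1+n_2$. We define the hierarchy in Sect. 3.1, develop local certificates in Sect. 3.2, and prove exactness in Sect. 3.3.

### 3.1 Sector-type hierarchy

Let
$$D=[0,1]^{n_1}\times[-1,1]^{n_2},\quad \Omega=\{(\boldsymbol s,\boldsymbol v)\in D\mid\|\boldsymbol v\|=1\},\quad \mathcal A=\mathbb R[s,v]/(\|v\|^2-1).$$
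For an ordering $\sigma=(\sigma_0,\dots,\sigma_{n_1})$ of $\{0,\dots,n_1\}$, set $m_{\sigma_0}=1$ and $m_{\sigma_i}=s_1\cdots s_i$. Define
$$\Phi_\sigma=(m_1,\dots,m_{n_1};\ m_0,\ m_0v_1,\dots,m_0v_{n_2-1}).$$
Each $\Phi_\sigma$ maps $\Omega$ into $\mathbb K$. Sorting the first $n_1+1$ coordinates shows that every point of $\mathbb K$ is a nonnegative multiple of a point in some $\Phi_\sigma(\Omega)$.

Let $\mathcal B_r$ be the set of boxes obtained by cutting each side of $D$ into $2^r$ equal parts. For a box $B$, let $g_1,\dots,g_{2n}\ge0$ be its lower and upper bound constraints. Let $T_r(B)\subseteq\mathcal A$ consist of the sums $\sum_{J\subseteq\{1,\dots,2n\}}q_J\prod_{j\in J}g_j$, where each $q_J$ is an SOS polynomial of degree at most $2r$. The sector-type hierarchy is
$$\mathcal K_r=\{f\text{ a quadratic form}\mid f(\Phi_\sigma)\in T_r(B)\text{ for all }\sigma\text{ and all }B\in\mathcal B_r\}.$$

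Each $\mathcal K_r$ is a spectrahedral shadow contained in $\mathcal{COP}(\mathbb K)$. A bound constraint of a box is the corresponding constraint of a sub-box plus a nonnegative constant. Hence $\mathcal K_r\subseteq\mathcal K_{r+1}$.

### 3.2 Local certificates

Fix $p\in\Omega$. Let $T$ be the preordering of $\mathcal A$ generated by $s_1,\dots,s_{n_1}$ and all elements that are positive at $p$. No denominators are allowed. We write $a\preceq b$ if $b-a\in T$, and we call $a$ *small* if $a(p)=0$. Bold letters denote real vectors, and plain letters denote tuples over $\mathcal A$.

A *chain* is a tuple $x=(\kappa_1m_1,\dots,\kappa_km_k)$, where $\kappa_i(p)>0$ and the $m_i$ are monomials in $s$ that are totally ordered by divisibility. Its entries lie in $T$, and its subtuples are chains. For $k\ge1$, let $m$ be the least of the $m_i$. We write
$$x=m\theta,\qquad \boldsymbol x^\circ=\theta(p)\in\mathbb R^k_+\setminus\{\boldsymbol0\},\qquad I=\{i\mid x_i^\circ>0\},\qquad J=\{j\mid x^\circ_j=0\}.$$
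Deleting an entry indexed by $J$ changes neither $m$ nor the other entries of $\boldsymbol x^\circ$. We use three rules.

- **(R1)** If $a\in T$, $b$ is small, and $\eta>0$, then $-\eta a\preceq ba\preceq\eta a$.
- **(R2)** If $h$ is a form with $h(\boldsymbol x^\circ)>0$, then $h(x)=m^{\deg h}h(\theta)\in T$.
- **(R3)** If $m^2a\in T$, then $a(p)\ge0$.

The last rule holds because elements of $T$ are nonnegative near $p$ in $\Omega$, and $m>0$ on a dense subset of $\Omega$.

Suppose that a quadratic form $C$ is nonnegative near $\boldsymbol x^\circ$ in $\mathbb R^k_+$. By the first-order optimality conditions, one of the following holds.

- **(C1)** $C(\boldsymbol x^\circ)>0$.
- **(C2)** $C(\boldsymbol x^\circ)=0$, and $\partial_jC(\boldsymbol x^\circ)>0$ for some $j\in J$. Then $C(x)=C(x')+x_jb(x)$, where $x'$ is $x$ with $x_j$ replaced by $0$, and $b$ is a linear form with $b(\boldsymbol x^\circ)>0$.
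- **(C3)** $\nabla C(\boldsymbol x^\circ)=\boldsymbol0$. Then $C$ is invariant under translation along $\boldsymbol x^\circ$.

**Lemma 3.1.** *Let $x$ be a chain of length $k$.*

*(i) If $k\ge1$ and a quadratic form $C$ is nonnegative near $\boldsymbol x^\circ$ in $\mathbb R^k_+$, then $C(x)\in T$.*

*(ii) If a quadratic form $G$ is nonnegative on $\mathbb R^a\times\mathbb R^k_+$, then $G(w,x)\in T$ for all $w\in\mathcal A^a$.*

*Proof.* By Lemma 2.3, (ii) holds for $k=0$ and follows from (i) for $k\ge1$. We prove (i) by induction on $k$. Case (C1) is (R2). In case (C2), $C(x')\in T$ by induction and $x_jb(x)\in T$ by (R2). In case (C3), $C$ is nonnegative on $\mathbb R^I\times\mathbb R_+^J$, and (ii) applies to the shorter chain $x_J$. ∎

The next lemma allows one more nonnegative variable, which need not belong to the chain.

**Lemma 3.2.** *Let $x$ be a chain of length $k$, and let $F$ be a quadratic form nonnegative on $\mathbb R^a\times\mathbb R^k_+\times\mathbb R_+$. There is a linear form $\mu$ such that $\mu(x)\in T$ and*
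$$F(w,x,t)-t\mu(x)\in T\quad\text{for all }w\in\mathcal A^a,\ t\in\mathcal A.$$
*In particular, $F(w,x,t)\in T$ whenever $t\in T$.*

*Proof.* We use induction on $k$. By Lemma 2.3, we may assume that $a=0$, so that $F=\gamma t^2+2t\beta(x)+C(x)$. The case $k=0$ is clear. Lemma 3.1 gives $C(x)\in T$. If $\gamma=0$, then $\beta$ has nonnegative coefficients, and we take $\mu=2\beta$.

Otherwise, scale $F$ so that $\gamma=1$. Then $F=(t+\beta)^2+\widetilde C$, where $\widetilde C=C-\beta^2$ is nonnegative on $\mathbb R^k_+\cap\{\beta\le0\}$.

If $\beta(\boldsymbol x^\circ)>0$, take $\mu=2\beta$. If $\beta(\boldsymbol x^\circ)<0$, or if $\beta(\boldsymbol x^\circ)=0<C(\boldsymbol x^\circ)$, then $\widetilde C\ge0$ near $\boldsymbol x^\circ$ in $\mathbb R^k_+$. In that case, Lemma 3.1(i) allows $\mu=0$.

It remains to treat $\beta(\boldsymbol x^\circ)=C(\boldsymbol x^\circ)=0$. If $C$ satisfies (C3), then $F$ is nonnegative on $\mathbb R^I\times\mathbb R^J_+\times\mathbb R_+$, and the induction hypothesis applies.

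If $C$ satisfies (C2), let $\mu$ be given by the induction hypothesis for $F|_{x_j=0}$. Substituting $t=cm$ with $c\in\mathbb R$ and using (R3), we obtain $c^2-c\mu(\boldsymbol x^\circ)\ge0$ for all $c$. Hence $\mu(\boldsymbol x^\circ)=0$.

Write $\widetilde C(x)=\widetilde C(x')+x_j\tilde b(x)$, where $\tilde b(\boldsymbol x^\circ)=\partial_jC(\boldsymbol x^\circ)>0$. Let $\beta_j$ be the $j$th coefficient of $\beta$, and set $t'=t+\beta_jx_j$. Then
$$F(x,t)-t\mu(x)=\bigl[F(x',t')-t'\mu(x')\bigr]+x_j\bigl(\tilde b(x)+\beta_j\mu(x)\bigr).$$
The first term lies in $T$ by induction, and the second by (R2). ∎

We now allow the extra variable to be tied to the others by a convex quadric. This models the boundary of the second-order cone. The error term $\rho$ is needed for the induction.

**Lemma 3.3.** *Let $\Pi=\mathbb R^a\times\mathbb R^k_+$, and let $q$ be a positive semidefinite quadratic form on $\mathbb R^{a+k}$. Let $F$ be a quadratic form such that*
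$$F(\boldsymbol\xi,q(\boldsymbol\xi))\ge0\quad\text{for all }\boldsymbol\xi\in\Pi\text{ near }\boldsymbol0.\tag{1}$$
*Let $\xi=(w,x)$ have small entries, where $x$ is a chain. Suppose that $t,\rho\in T$, that $t$ is small, and that $t\preceq M_0q(\xi)+\rho$ for some $M_0>0$. Then $F(\xi,t)+\varepsilon\rho\in T$ for every $\varepsilon>0$.*

*Proof.* We use induction on $k$. Write $F=G(\xi)+2t\ell(\xi)+\gamma t^2$. The lowest-order term in (1) shows that $G\ge0$ on $\Pi$. By Lemma 2.3, we may assume that $\xi=(z,y,x)$ and $G=\|z\|^2+C(x)$ with $C\ge0$ on $\mathbb R^k_+$. Thus $C(x),G(\xi)\in T$.

The conclusion is immediate in two situations.

- **(A)** $t\preceq MG(\xi)+\rho$ for some $M>0$. By (R1), $F(\xi,t)\succeq G(\xi)-\eta t$ for every $\eta>0$. It suffices to take $\eta\le\min\{1/M,\varepsilon\}$.
- **(B)** $F\ge0$ on $\Pi\times\mathbb R_+$. Then Lemma 3.2 applies.

Assume that neither holds. We claim that
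$$\boldsymbol d\in\Pi,\quad\nabla G(\boldsymbol d)=\boldsymbol0,\quad\ell(\boldsymbol d)\le0\quad\Longrightarrow\quad q(\boldsymbol d)=\ell(\boldsymbol d)=0.\tag{2}$$

Suppose first that $q(\boldsymbol d)>0$. Applying (1) to $c\boldsymbol d$ as $c\downarrow0$ gives $\ell(\boldsymbol d)=0$. For $\boldsymbol\delta\in\Pi$, applying (1) to $c\boldsymbol d+c^2\boldsymbol\delta$ then gives $c^4F(\boldsymbol\delta,q(\boldsymbol d+c\boldsymbol\delta))\ge0$. Hence $F(\boldsymbol\delta,q(\boldsymbol d))\ge0$, and (B) follows by homogeneity.

Suppose next that $q(\boldsymbol d)=0>\ell(\boldsymbol d)$. For a fixed sufficiently small $c>0$, applying (1) to $c\boldsymbol d+\boldsymbol\delta$ gives
$$G(\boldsymbol\delta)+2c\,\ell(\boldsymbol d)q(\boldsymbol\delta)+O(\|\boldsymbol\delta\|^3)\ge0 .$$
Thus $G+2c\,\ell(\boldsymbol d)q\ge0$ on $\Pi$, and Lemma 3.1 gives (A). This proves (2).

Applying (2) to $\pm(\boldsymbol0,\boldsymbol y,\boldsymbol0)$ shows that $q$ and $\ell$ do not depend on $y$. Consequently, for some $M>0$,
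$$t\preceq M(\|z\|^2+\|x\|^2)+\rho.\tag{3}$$
If $k=0$, this is (A). If $C$ satisfies (C1), then (R2) bounds $\|x\|^2$ by a multiple of $C(x)$, which again gives (A). Two cases remain. Note that $m$ is small, because $x(p)=\boldsymbol0\ne\boldsymbol x^\circ$.

*Case (C2).* Let $\xi'=(z,y,x')$. For some $M_1>0$, we have $t\preceq M_1q(\xi')+\rho+M_1x_j^2$. The induction hypothesis, applied on $\{x_j=0\}$, gives
$$H:=F(\xi',t)+\tfrac\varepsilon2(\rho+M_1x_j^2)\in T.$$
Since $C(x')\in T$, (R1) gives $H\succeq\|z\|^2-t/(2M)$. Combined with (3), this yields
$$t\preceq2M(H+\|x\|^2)+2\rho.$$
Moreover, $F(\xi,t)=F(\xi',t)+x_jb(x)+2\ell_jx_jt$, where $\ell_j$ is the coefficient of $x_j$ in $\ell$. Therefore, for some $M_2>0$,
$$F(\xi,t)+\varepsilon\rho\succeq(1-M_2x_j)H+(\tfrac\varepsilon2-M_2x_j)\rho+x_jm\bigl(b(\theta)-\tfrac\varepsilon2M_1\theta_j-M_2m\|\theta\|^2\bigr).$$
The three factors in parentheses are positive at $p$, so the right-hand side lies in $T$.

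*Case (C3).* Let $\boldsymbol d=(\boldsymbol0,\boldsymbol0,\boldsymbol x^\circ)$. If $\ell(\boldsymbol d)\le0$, then (2) shows that $F(\boldsymbol\xi,q(\boldsymbol\xi))$ is invariant under translation along $\boldsymbol d$. Hence (1) remains true when the variables indexed by $I$ are unrestricted, and the induction hypothesis applies.

If $\ell(\boldsymbol d)>0$, write $\ell=\ell_1(z)+\ell_2(x)$. Choose $M_3>0$ such that the quadratic form $\frac12\|z\|^2+2t\ell_1(z)+(\gamma+M_3)t^2$ is positive semidefinite. Then $F(\xi,t)\succeq\frac12\|z\|^2+2t\ell_2(x)-M_3t^2$. Multiplying (3) by $t$, we obtain
$$F(\xi,t)+\varepsilon\rho\succeq(\tfrac12-M_3Mt)\|z\|^2+tm\bigl(2\ell_2(\theta)-M_3Mm\|\theta\|^2\bigr)+(\varepsilon-M_3t)\rho .$$
Again, the three factors in parentheses are positive at $p$. ∎

### 3.3 Exactness

Let $\partial\mathbb L$ be the boundary of $\mathbb L^{n_2+1}$, and let $V=(1,v)\in\mathcal A^{n_2+1}$.

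**Proposition 3.4.** *Let $f$ be a quadratic form nonnegative on $\mathbb R^k_+\times\partial\mathbb L$, and let $(x_0,x)$ be a chain of length $k+1$. Then $f(x,x_0V)\in T$.*

*Proof.* We first choose coordinates. For $(X_0,\bar{\boldsymbol X})\in\mathbb R^{n_2+1}$, put
$$\lambda=\tfrac12\bigl(X_0+v(p)^\top\bar{\boldsymbol X}\bigr),\qquad\tau=\tfrac12\bigl(X_0-v(p)^\top\bar{\boldsymbol X}\bigr),$$
and let $\boldsymbol U$ be half the component of $\bar{\boldsymbol X}$ orthogonal to $v(p)$. Then $\partial\mathbb L=\{\lambda\tau=\|\boldsymbol U\|^2,\ \lambda,\tau\ge0\}$.

In these coordinates, $V=(V_\lambda,V_U,V_\tau)$ satisfies $V(p)=(1,\boldsymbol0,0)$, $V_\lambda+V_\tau=1$, and $V_\lambda V_\tau=\|V_U\|^2$. Hence $V_\tau=\|V_U\|^2+V_\tau^2$ and $2\|V_U\|^2-V_\tau=(2V_\lambda-1)V_\tau$. It follows that
$$\|V_U\|^2\preceq V_\tau\preceq2\|V_U\|^2.\tag{4}$$

We use induction on $k$. By homogeneity, we may assume that the least monomial of the chain is $1$. Then $\boldsymbol u=(x(p),x_0(p)V(p))$ is nonzero. If $f(\boldsymbol u)>0$, we are done, so let $f(\boldsymbol u)=0$.

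If $\partial_jf(\boldsymbol u)>0$ for some $1\le j\le k$, then $x_j(p)=0$ and $f=f|_{x_j=0}+x_jb$ with $b(\boldsymbol u)>0$. The claim then follows by induction. We may thus assume that these $k$ derivatives vanish. Let $I\subseteq\{1,\dots,k\}$ be the support of $x(p)$, and let $J$ be its complement.

*Case 1: $\lambda_0:=x_0(p)>0$.* This includes $k=0$. By the Lagrange multiplier rule, $F=f-\alpha(\lambda\tau-\|\boldsymbol U\|^2)$ has zero gradient at $\boldsymbol u$ for some $\alpha\in\mathbb R$. Thus $F$ is a quadratic form in the linear forms vanishing at $\boldsymbol u$, namely
$$\boldsymbol w=\bigl((x_i-x_i(p)\lambda/\lambda_0)_{i\in I},\ \boldsymbol U\bigr),\qquad\boldsymbol x_J,\qquad\tau .$$
Evaluating on $\partial\mathbb L$ with $\lambda=1$ shows that (1) holds with $q=\|\boldsymbol U\|^2$.

After we substitute $(x,x_0V)$, all these linear forms become small. Moreover, (4) and $x_0(p)>0$ give $0\preceq x_0V_\tau\preceq M_0\|x_0V_U\|^2$ for large $M_0$. Lemma 3.3 with $\rho=0$ proves the claim, because $F$ and $f$ agree at $(x,x_0V)$.

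*Case 2: $x_0(p)=0$.* Then $I\neq\emptyset$. The differential $\beta$ of $f$ at $\boldsymbol u$ is a linear form in $(\lambda,\boldsymbol U,\tau)$ that is nonnegative on $\partial\mathbb L$.

If $\beta=0$, then $f$ is invariant under translation along $\boldsymbol u$, so it is nonnegative on $\mathbb R^I\times\mathbb R^J_+\times\partial\mathbb L$. Lemma 2.3 and the induction hypothesis give the claim. If $\beta(V(p))>0$, then $f(x,x_0V)=f(x,0)+x_0a$ with $a(p)>0$, and Lemma 3.1 gives the claim.

Otherwise, $\beta$ is a positive multiple of $\tau$, and we scale $f$ so that $\beta=\tau$. Put $\boldsymbol\xi=(\boldsymbol x-x(p),\lambda)$ and $\Pi=\mathbb R^I\times\mathbb R^J_+\times\mathbb R_+$. Expansion at $\boldsymbol u$ gives
$$f=G(\boldsymbol\xi)+2\boldsymbol U^\top N(\boldsymbol\xi)+Q(\boldsymbol U)+\tau\bigl(1+h(\boldsymbol\xi,\boldsymbol U,\tau)\bigr),\tag{5}$$
where $G,Q$ are quadratic forms and $N,h$ are linear.

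Evaluating at $\boldsymbol U=-\lambda N$ and $\tau=\lambda\|N\|^2$ shows that $G\ge\frac12\lambda\|N\|^2$ near $\boldsymbol0$ in $\Pi$. The two sides have degrees two and three. Replacing $\boldsymbol\xi$ by $6\boldsymbol\xi$, we therefore have $G\ge3\lambda\|N\|^2$ on a smaller neighborhood.

Apply Lemma 3.3 with $F=G-3\lambda t$, $q=\|N\|^2$, $\xi=(x-x(p),x_0V_\lambda)$, $t=\|N(\xi)\|^2$, and $\rho=0$. It gives
$$G(\xi)\succeq3x_0V_\lambda\|N(\xi)\|^2\succeq2x_0\|N(\xi)\|^2 .$$
By (R1) and (4), we also have $x_0Q(V_U)+V_\tau(1+h)\succeq\frac12\|V_U\|^2$. Substituting both estimates in (5), we conclude that
$$f(x,x_0V)\succeq\tfrac12x_0\|V_U+2N(\xi)\|^2\succeq0.\qquad∎$$

**Theorem 3.5.** *The sector-type hierarchy is exact:*
$$\mathcal{COP}(\mathbb R_+^{n_1}\times\mathbb L^{n_2})=\bigcup_{r=0}^\infty\mathcal K_r .$$

*Proof.* Let $f\in\mathcal{COP}(\mathbb K)$ and fix $\sigma$. Deleting the last coordinate maps $\partial\mathbb L$ into $\mathbb L^{n_2}$. Hence Proposition 3.4 applies to $f(\Phi_\sigma)$ at every $p\in\Omega$. It expresses $f(\Phi_\sigma)$ by sums and products of squares, the $s_i$, and finitely many polynomials that are positive on an open neighborhood $W_p\subseteq\mathbb R^n$ of $p$.

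The sets $W_p$ and $\mathbb R^n\setminus\Omega$ cover $D$. By compactness, there is $r_0$ such that each $B\in\mathcal B_{r_0}$ lies in one of them. Apply Theorem 2.4 to $B\cap\Omega$. If $B\subseteq W_p$, it places the positive polynomials above, and hence $f(\Phi_\sigma)$, in the preordering $\bigcup_rT_r(B)$. If $B\cap\Omega$ is empty, it applies to $f(\Phi_\sigma)$ directly.

There are finitely many pairs $(\sigma,B)$, and certificates pass to sub-boxes. Thus $f\in\mathcal K_r$ for large $r$. ∎

## 4 Nonexistence of exact hierarchies

We give a criterion in Sect. 4.1, verify it for five cones in Sect. 4.2, and pass to general symmetric cones in Sect. 4.3.

### 4.1 A criterion based on poles

Let $\mathbb K'\subseteq\mathbb E'$ be a product of cones $\mathbb S^l_+$ and $\mathbb H^l_+$. Let $\mathcal G$ be the corresponding product of the groups $GL_l^+(\mathbb R)$ and $GL_l(\mathbb C)$, acting by congruence. An orbit $\mathcal M\subseteq\mathbb K'$ consists of all tuples with prescribed ranks, and it satisfies the assumptions of Lemma 2.6. For $f\in\mathcal{COP}(\mathbb R_+\times\mathbb K')$ and $g\in\mathcal G$, the form $f_g(x,\xi)=f(x,g^{-1}\xi)$ is also copositive.

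The idea is to force every certificate for $f$ to have a pole. The pole moves with $g$, whereas a fixed space of certificates has fixed poles.

**Proposition 4.1.** *Let $f\in\mathcal{COP}(\mathbb R_+\times\mathbb K')$, and let $\mathcal M\subseteq\mathbb K'$ be an orbit. Let $\gamma,\eta\colon\mathbb R\to\mathbb E'$ be polynomial maps, and let $\psi$ be a real rational function with a pole at $s_0\in\mathbb C$. Suppose that the following conditions hold.*

*(i) For each $s$ in a nonempty open interval $S$, there is a $C^1$ curve $\xi_s(c)$ in $\mathcal M$ with $\xi_s(0)=\gamma(s)$ and $\xi_s'(0)=\eta(s)$ such that*
$$f(0,\xi_s(c))=0,\qquad\partial_xf(0,\xi_s(c))=\psi(s)c^2+o(c^2).$$

*(ii) Every real polynomial that vanishes on $\mathcal G\gamma(s_0)\subseteq\mathbb E'\otimes\mathbb C$ vanishes on $\mathcal M$.*

*Then, for every spectrahedral shadow $\mathcal C\subseteq\mathcal{COP}(\mathbb R_+\times\mathbb K')$, the set $\{g\in\mathcal G\mid f_g\in\mathcal C\}$ has Lebesgue measure zero. In particular, this COP cone is not a countable union of spectrahedral shadows.*

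*Proof.* The set is semialgebraic, so it suffices to show that its interior is empty. Suppose not, and take $\mathcal V$ from Lemma 2.5.

We first extract certificates for $\partial_xf_g$. For $\xi\in\mathcal M$, let $\mathcal V_\xi$ be the subspace of those $\varphi\in\mathcal V$ for which $\varphi(x,\xi)/\sqrt x$ has a finite limit as $x\downarrow0$. Fix an inner product on $\mathcal V$. For $\varphi\in\mathcal V$, define $\varphi^\flat(\xi)$ as this limit for the orthogonal projection of $\varphi$ onto $\mathcal V_\xi$. The function $\varphi^\flat$ is semialgebraic and depends linearly on $\varphi$. Hence $\mathcal W=\{\varphi^\flat\mid\varphi\in\mathcal V\}$ is finite-dimensional.

If $f_g=\sum_i\varphi_i^2$ and $f_g(0,\xi)=0$, then each $\varphi_i(x,\xi)/\sqrt x$ is bounded as $x\downarrow0$, and so it converges. Therefore,
$$\partial_xf_g(0,\xi)=\sum_i\varphi_i^\flat(\xi)^2\quad\text{whenever }\xi\in\mathcal M\text{ and }f_g(0,\xi)=0.\tag{6}$$

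Take $\Delta$ from Lemma 2.6 for $\mathcal W$. It does not depend on $g$. By (ii), the polynomial function $g\mapsto\Delta(g\gamma(s_0))$ is nonzero. We can thus choose $g$ such that $f_g\in\mathcal C$ and the polynomial $\delta(s)=\Delta(g\gamma(s))$ satisfies $\delta(s_0)\ne0$.

Write $f_g=\sum_i\varphi_i^2$ with $\varphi_i\in\mathcal V$, and let $s\in S$ satisfy $\delta(s)\neq0$. By (i) and (6),
$$\sum_i\varphi_i^\flat(g\xi_s(c))^2=\psi(s)c^2+o(c^2).$$
Each $\varphi_i^\flat$ is $C^1$ near $g\gamma(s)$, so it vanishes at that point. Dividing by $c^2$ and letting $c\to0$, we obtain
$$\psi(s)=\sum_i\bigl\langle\nabla\varphi_i^\flat(g\gamma(s)),\,g\eta(s)\bigr\rangle^2 .$$

By Lemma 2.6, the right-hand side is integral over $\mathbb R[s][1/\delta]$. Thus $\psi$ satisfies a monic equation over this ring at infinitely many points, and hence identically as a rational function. The coefficients of the equation are bounded near $s_0$ in $\mathbb C$, so $\psi$ is bounded there. This contradicts the assumption that $s_0$ is a pole. ∎

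### 4.2 Five cones without an exact hierarchy

**Proposition 4.2.** *The cone $\mathcal{COP}(\mathbb R_+\times\mathbb K')$ is not a countable union of spectrahedral shadows if $\mathbb K'$ is one of*
$$\mathbb L^3\times\mathbb L^4,\qquad\mathbb L^3\times\mathbb S^3_+,\qquad\mathbb L^3\times\mathbb L^3\times\mathbb L^3,\qquad\mathbb H^3_+,\qquad\mathbb S^4_+.\tag{7}$$

*Proof.* We verify the conditions of Proposition 4.1.

*The first three cones.* Write $\mathbb K'=\mathbb S^2_+\times\mathbb K''$. The following table defines a linear map $P$ with $P(\mathbb K'')\subseteq\mathbb S^2_+$ and a polynomial family $X(s,c)\in\mathbb K''$.

| $\mathbb K''$ | $P(X)$ | $X(s,c)$ |
|---|---|---|
| $\mathbb H^2_+$ | $\operatorname{Re}X$ | $\boldsymbol v\boldsymbol v^*$ with $\boldsymbol v=(1,s+\mathrm ic)$ |
| $\mathbb S^3_+$ | $\begin{pmatrix}X_{11}&X_{12}\\X_{12}&X_{22}+X_{33}\end{pmatrix}$ | $\boldsymbol v\boldsymbol v^\top$ with $\boldsymbol v=(1,s,c)$ |
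| $\mathbb S^2_+\times\mathbb S^2_+$ | $(X_++X_-)/2$ | $X_\pm=\boldsymbol v_\pm\boldsymbol v_\pm^\top$ with $\boldsymbol v_\pm=(1,s\pm c)$ |

In each case,
$$P(X(s,c))=\begin{pmatrix}1&s\\s&s^2+c^2\end{pmatrix}.$$

For $Y\in\mathbb S^2$, put $a=Y_{11}+Y_{22}$ and $\boldsymbol w=(Y_{11}-Y_{22},2Y_{12})$. Then $a^2-\|\boldsymbol w\|^2=4\det Y$, and $Y\in\mathbb S^2_+$ if and only if $a\ge\|\boldsymbol w\|$. Let $(a',\boldsymbol w')$ be the same coordinates of $P(X)$. Define
$$f(x,Y,X)=(a-x)^2+\|\boldsymbol w'\|^2-2\boldsymbol w^\top\boldsymbol w'+2xa'.$$
On $\mathbb R_+\times\mathbb K'$, we have $f\ge(a-x-\|\boldsymbol w'\|)^2$, so $f$ is copositive.

Let $\mathcal M$ be the orbit in which every component has rank one. Let $\xi_s(c)=(Y,X(s,c))$, where $Y$ is determined by $\boldsymbol w=\boldsymbol w'$ and $a=\|\boldsymbol w'\|$. This $Y$ is a smooth even function of $c$ near $0$, and it equals $P(X(s,0))$ at $c=0$. Hence $\gamma(s)=\xi_s(0)$ and $\eta(s)=\xi_s'(0)$ are polynomial in $s$.

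Along the curve, $f=x^2+2x(a'-\|\boldsymbol w'\|)$, and
$$2(a'-\|\boldsymbol w'\|)=\frac{8c^2}{a'+\|\boldsymbol w'\|}=\frac{4c^2}{1+s^2}+o(c^2).$$
Thus (i) holds with $\psi(s)=4/(1+s^2)$ and $s_0=\mathrm i$.

For real $b$, let $g_b\in\mathcal G$ act in each factor by the shear $v_2\mapsto v_2+bv_1$. Then $g_b\gamma(s)=\gamma(s+b)$. If a polynomial $\Delta$ vanishes on $\mathcal G\gamma(\mathrm i)$, then $\Delta(g\gamma(\mathrm i+b))=0$ for all $g$ and all real $b$. This polynomial identity in $b$ also holds at $b=-\mathrm i$. Hence $\Delta$ vanishes on $\mathcal G\gamma(0)=\mathcal M$, which is (ii).

*The cone $\mathbb H^3_+$.* Put $\tau=\operatorname{tr}X$, and define
$$\Psi(X)=(X_{22}X_{33}-|X_{23}|^2)+|\tau-3X_{13}|^2+(\operatorname{Re}X_{12}-X_{22})^2,$$
$$f(x,X)=\Psi(X)+2x\operatorname{Re}X_{23}+25x^2 .$$

Let $X\in\mathbb H^3_+$ be nonzero, and set $\rho=\sqrt{\Psi(X)}$. The matrix $(X_{33}X_{ij}-X_{i3}X_{3j})_{i,j\le2}$ is positive semidefinite, with diagonal entries at most $\tau^2/4$ and $\rho^2$. Hence $|X_{33}X_{12}-X_{13}X_{32}|\le\tau\rho/2$. We also have $|X_{32}|\le\tau/2$, $|\tau-3X_{13}|\le\rho$, and $\operatorname{Re}X_{12}\ge-\rho$. Therefore,
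$$\tau\operatorname{Re}X_{32}\ge3\operatorname{Re}(X_{13}X_{32})-\tfrac12\tau\rho\ge3X_{33}\operatorname{Re}X_{12}-2\tau\rho\ge-5\tau\rho.$$
It follows that $f\ge(\rho-5x)^2$ for $x\ge0$, so $f$ is copositive.

Let $\mathcal M$ be the orbit of rank two, and let $S=(1/2,2)$. Set
$$u=\tfrac12\bigl(s-\sqrt{s^2-4c^2}\bigr),\qquad\boldsymbol v=(s,u+\mathrm ic,1),\qquad\xi_s(c)=\boldsymbol v\boldsymbol v^*+(3s-\|\boldsymbol v\|^2)\boldsymbol e_1\boldsymbol e_1^\top,$$
where $\boldsymbol e_1$ is the first unit vector. Since $3s-s^2-1>0$ on $S$, the curve lies in $\mathcal M$ for $c$ near $0$. Its value and derivative at $c=0$ are polynomial in $s$.

The identity $su=u^2+c^2$ gives $\Psi(\xi_s(c))=0$. Moreover, $\partial_xf(0,\xi_s(c))=2u=2c^2/s+o(c^2)$. Thus (i) holds with $\psi(s)=2/s$ and $s_0=0$.

Here $\gamma(0)=\operatorname{diag}(-1,0,1)$. A polynomial vanishing on its orbit vanishes at $g\operatorname{diag}(b,0,1)$ for all $g$ and all $b<0$. It therefore also vanishes there for $b=1$, which gives (ii).

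*The cone $\mathbb S^4_+$.* Let $\boldsymbol B$ be the matrix of the map $(v_1,v_2,v_3,v_4)\mapsto(v_1,v_2+\mathrm iv_3,v_4)$. Pull back the preceding form by $X\mapsto\boldsymbol BX\boldsymbol B^*$, which sends $\mathbb S^4_+$ into $\mathbb H^3_+$. Define $\xi_s(c)$ by the same formula with $\boldsymbol v=(s,u,c,1)$. This curve has rank two and is mapped to the preceding curve, so (i) holds with the same $\psi$. Since $\gamma(0)=\operatorname{diag}(-1,0,0,1)$, condition (ii) follows as before. ∎

### 4.3 General symmetric cones

**Theorem 4.3.** *Let $\mathbb K=\mathbb R^{n_1}_+\times\mathbb K'$ be a symmetric cone, where $\mathbb K'$ has no half-line factor and is isomorphic to neither $\mathbb L^3\times\mathbb L^3$ nor $\mathbb S^3_+$. Suppose that one of the following holds.*

*(a) $n_1\ge1$.*

*(b) $\mathbb K$ has rank at least five and is isomorphic to neither $\mathbb L^3\times\mathbb S^3_+$ nor $(\mathbb L^3)^3$.*

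*Then the following are equivalent.*

1. *$\mathcal{COP}(\mathbb K)$ has an exact hierarchy.*
2. *$\mathcal{COP}(\mathbb K)$ is a countable union of spectrahedral shadows.*
3. *$\mathbb K'$ is $\{0\}$ or a second-order cone.*

*Proof.* Statement 1 clearly implies statement 2. Statement 3 implies statement 1 by Theorem 3.5, since $\mathbb L^2\cong\mathbb R^2_+$ and the case of a half-line is trivial.

Suppose that statement 3 fails. Using principal submatrices and coordinate subspaces of the simple factors, we find a subalgebra $\mathbb F$ whose cone appears in (7).

- If $\mathbb K'$ is simple, then it has rank at least three and is not $\mathbb S^3_+$. It contains $\mathbb S^4_+$ if it is a real semidefinite cone, and $\mathbb H^3_+$ otherwise.
- If $\mathbb K'$ has at least two factors and one of them is not a real semidefinite cone, then that factor contains $\mathbb L^4$. Another factor contains $\mathbb L^3$.
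- If $\mathbb K'$ has at least two factors and all are real semidefinite cones, then it contains $\mathbb L^3\times\mathbb S^3_+$ or $(\mathbb L^3)^3$, because it is not $\mathbb L^3\times\mathbb L^3$.

Let $e_{\mathbb F}$ be the identity of $\mathbb F$. Under (a), we have $e_{\mathbb F}\ne e$. The same holds under (b). Indeed, $e_{\mathbb F}$ has rank at most four in the first two cases. In the third case, equality would force $\mathbb K$ to be one of the two cones excluded in (b).

Hence $\mathbb R(e-e_{\mathbb F})\oplus\mathbb F$ is a subalgebra with cone $\mathbb R_+\times\mathbb F_+$. By Proposition 4.2 and Lemma 2.2, statement 2 fails. ∎

## 5 Comparison with other approximation hierarchies

Consider first $\mathbb R_+^{n_1}\times\mathbb L^{n_2}$. Setting the second-order variables to zero turns an NN-, dP-, or ZVP-type certificate of [15] into a certificate in Parrilo's hierarchy. By [13], none of these three hierarchies is exact when $n_1\ge6$. Theorem 3.5 shows that a different hierarchy can remove this defect.

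For the cones on the negative side of Theorem 4.3, no change of hierarchy can do so. These include $\mathbb S^l_+$ for every $l\ge5$. Thus [14, Theorem 5.4] extends from the NN-type hierarchy to every hierarchy of spectrahedral shadows. In particular, no choice of multipliers repairs the NN-type hierarchy.

**Corollary 5.1.** *Let $\mathbb K=\mathbb E_+$ satisfy the assumptions of Theorem 4.3 but not its statement 3. For every sequence $h_0,h_1,\dots$ of nonzero nonnegative forms on $\mathbb E$, there is $f\in\mathcal{COP}(\mathbb K)$ such that no $h_r(y)f(y\circ y)$ is SOS.*

*Proof.* For each $r$, the quadratic forms $f$ for which this product is SOS form a spectrahedral shadow contained in $\mathcal{COP}(\mathbb K)$. ∎

Exactness also governs finite convergence of optimal values. For a quadratic form $f$ and a sequence of spectrahedral shadows $\mathcal C_r\subseteq\mathcal{COP}(\mathbb K)$, let
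$$\nu(f)=\min\{f(x)\mid x\in\mathbb K,\ e\bullet x=1\},\qquad\nu_r(f)=\sup\{y\mid f-y(e\bullet x)^2\in\mathcal C_r\}.$$

**Corollary 5.2.** *Under the assumptions of Theorem 4.3, its statement 3 holds if and only if some sequence $\{\mathcal C_r\}_r$ has the following property: for every $f$, there is $r$ with $\nu_r(f)=\nu(f)$.*

*Proof.* The form $f-\nu(f)(e\bullet x)^2$ is copositive, so an exact hierarchy has this property. Conversely, the property implies that
$$\mathcal{COP}(\mathbb K)=\bigcup_r\bigl(\operatorname{cl}\mathcal C_r+\mathbb R_+(e\bullet x)^2\bigr).$$
The closure of a spectrahedral shadow is a spectrahedral shadow [10], so statement 2 of Theorem 4.3 holds. ∎

## 6 Conclusion and future works

We constructed an exact hierarchy for the COP cone over a nonnegative orthant times one second-order cone. We also proved that, under the assumptions of Theorem 4.3, no other symmetric cone has one.

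The classification is not complete. We could not decide the families $\mathbb R^{n_1}_+\times\mathbb L^3\times\mathbb L^3$ and $\mathbb R^{n_1}_+\times\mathbb S^3_+$. Among cones without a half-line factor, the theorem also omits ranks three and four, together with $\mathbb L^3\times\mathbb S^3_+$ and $(\mathbb L^3)^3$.

The sector-type hierarchy is an existence result, and its size is exponential in the dimension. For rank at least five, the required level must depend on the form [14]. It would be useful to find an exact hierarchy whose size at each level is polynomial in $n_2$, as is the case for the hierarchies of [15].
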